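# Iterative Projections on Manifolds of Positive Reach: Sharp Limits of Local Recovery and Tracking

Claude

*Autonomous unpublished manuscript*

***Abstract*— Projected gradient descent with step size 1/(1+δ) is known to recover a signal on a manifold when the restricted isometry constant δ is below 1/3, and to track a moving signal when δ < 1/5. We determine how far these constants can be raised, for the same iteration, when the manifold has reach τ and the iteration starts near the signal. The limit is δ\* = 0.4511…. For 1/3 ≤ δ < δ\* the iteration converges linearly whenever the normalized residual is below R(δ)τ, and it tracks sufficiently slow signals. The radius R(δ) is explicit, is independent of the dimensions and of the norm of the measurement operator, and is optimal when manifolds with boundary are allowed. For δ > δ\* no guarantee in terms of δ and τ alone exists, even for closed manifolds and even for a tracker started exactly at the signal. The extremal examples are spirals.**

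## I. INTRODUCTION

A signal on a low-dimensional manifold can often be recovered from a few linear measurements by alternating a gradient step with a projection. Shah and Chandrasekaran [12] call this method Manifold Iterative Projection (MIP). They prove global convergence when the measurement operator $A$ has restricted isometry constant $\delta<1/3$ on the manifold, and a tracking guarantee when $\delta<1/5$. Their convergence proofs apply to arbitrary sets. The condition number $1/\tau$ of the manifold enters only through the number of measurements.

One might expect that a bound on the condition number, together with a good starting point, would allow every $\delta<1$. At scales much smaller than $\tau$ the manifold is nearly flat, and on a flat model the iteration converges for every $\delta<1$. The question matters most in tracking, where the previous estimate supplies the starting point.

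We show that this expectation is correct only up to $\delta_*=0.4511\ldots$. For the step size of [12], our contributions are:

(a) a radius of convergence $R(\delta)\tau$ for $1/3\le\delta<\delta_*$, and smooth arcs showing that it cannot be enlarged;

(b) local guarantees in the same range under small noise, inexact projections and slow motion;

(c) closed manifolds on which local recovery and tracking fail, for every $\delta>\delta_*$.

The operators in the counterexamples are scaled orthoprojectors adapted to the manifold. They are not random.

For general models, Blumensath [3] proved convergence when the ratio of the squared embedding constants is below $3/2$. Golbabaee and Davies [7] require a ratio below $2$, which corresponds to $\delta<1/3$. The closest local result is due to Barber and Ha [2, Theorem 3]. Specialized to our setting, it gives linear convergence for every $\delta<1$ from distance less than $(1-\delta)\tau/(\sqrt{1+\delta}\,\|A\|)$. For the $m\times n$ orthoprojectors of [1], scaled to be near-isometries, $\|A\|=\sqrt{n/m}$, so this radius vanishes as the compression increases. We show that the factor $1/\|A\|$ can be removed when $\delta<\delta_*$ and is necessary when $\delta>\delta_*$.

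Our analysis starts from the descent inequality of [6], [9], [12]. Matching a convergence condition with a spurious fixed point is in the spirit of Liu and Barber's study of thresholding operators [11]. Eftekhari and Wakin [4] showed that a nonlinear bi-Lipschitz map can destroy the reach of a manifold, and bounded the loss for linear maps in terms of their singular values. The role of logarithmic spirals in the rotation of bi-Lipschitz maps is classical [8], [10]. What is new here is that a spiral is the exact worst case for MIP.

Section II fixes notation and Section III states the results. Section IV describes the extremal examples, and Section V contains the proofs.

## II. PRELIMINARIES

Let $\mathcal M\subset\mathbb R^n$ be compact, let $x^*\in\mathcal M$, and let $y=Ax^*$. We write $\mathcal P_{\mathcal M}$ for a nearest point of $\mathcal M$, with ties broken arbitrarily. A *closed* manifold is compact and has no boundary.

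*Definition 1:* The operator $A$ has the *restricted isometry property* on $\mathcal M$ with constant $\delta\in[0,1)$ if, for all $p,q\in\mathcal M$,
$$(1-\delta)\|p-q\|^2\le\|A(p-q)\|^2\le(1+\delta)\|p-q\|^2.\tag{1}$$

Throughout we put
$$\kappa=\frac{1+\delta}{1-\delta},\qquad \omega=\sqrt{\kappa-1},\qquad B=\frac{A}{\sqrt{1-\delta}}.$$
Then (1) says that $B$ stretches each secant of $\mathcal M$ by a factor in $[1,\sqrt\kappa]$. The *normalized residual*
$$r(x)=\frac{\|Ax-y\|}{\sqrt{1-\delta}}=\|B(x-x^*)\|$$
is observable. On $\mathcal M$ it lies between $\|x-x^*\|$ and $\sqrt\kappa\,\|x-x^*\|$.

The iteration MIP is
$$x_{j+1}=\mathcal P_{\mathcal M}\big(x_j-\eta A^T(Ax_j-y)\big),\qquad \eta=\frac1{1+\delta}.\tag{2}$$
Its tracking version, TMIP, uses the current measurement $y_j$ in place of $y$. In [12] the starting point is $\mathcal P_{\mathcal M}(0)$. A translation of $\mathcal M$ makes this any point we like, so we regard $x_0\in\mathcal M$ as given.

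*Definition 2:* The *reach* of $\mathcal M$ is the supremum of the numbers $\tau$ such that every point at distance less than $\tau$ from $\mathcal M$ has a unique nearest point in $\mathcal M$.

Let $\operatorname{Tan}(\mathcal M,p)$ be the cone generated by the limits of $(q-p)/\|q-p\|$ as $q\to p$ in $\mathcal M$. We use one result from geometry.

*Theorem 1* (Federer [5, Theorem 4.18]): A closed set $\mathcal M\subset\mathbb R^n$ has reach at least $\tau>0$ if and only if, for all $p,q\in\mathcal M$,
$$\operatorname{dist}\big(q-p,\operatorname{Tan}(\mathcal M,p)\big)\le\frac{\|q-p\|^2}{2\tau}.$$

## III. MAIN RESULTS

All the results are governed by one function. For $\kappa\ge2$ and $0\le\ell\le1$, define
$$H_\kappa(\ell)=\cos\chi\,\cosh\frac\chi\omega+\omega\sin\chi\,\sinh\frac\chi\omega,\qquad \chi=\arcsin\sqrt{\frac{1-\ell^2}{\kappa}}.$$
Its derivative with respect to $\chi$ is $(\omega+\omega^{-1})\cos\chi\sinh(\chi/\omega)$. Hence $H_\kappa$ is strictly decreasing in $\ell$, with $H_\kappa(1)=1$ and
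$$H_\kappa(0)=\frac{\omega}{\sqrt\kappa}\exp\Big(\frac{\arctan(1/\omega)}{\omega}\Big)=\max_{0\le\theta\le\pi/2}e^{\theta/\omega}\cos\theta.\tag{3}$$
The last expression decreases in $\kappa$ and exceeds $1$ at $\kappa=2$. The equation $2H_\kappa(0)=\kappa$ therefore has a unique root $\kappa_*>2$. Numerically,
$$\kappa_*=2.6437\ldots,\qquad \delta_*=\frac{\kappa_*-1}{\kappa_*+1}=0.4511\ldots.$$
For $1/3\le\delta<\delta_*$, let $R(\delta)\in(0,2]$ be the unique solution of
$$2H_\kappa(R/2)=\kappa.$$
For $\delta\ge\delta_*$, put $R(\delta)=0$. Some rounded values follow.

| $\delta$ | 1/3 | 0.35 | 0.40 | 0.43 | 0.45 | $\delta_*$ |
|---|---|---|---|---|---|---|
| $R(\delta)$ | 2 | 1.92 | 1.51 | 1.03 | 0.25 | 0 |

### A. The Radius of Convergence in the Noiseless Case

*Theorem 2:*

(a) Let $1/3\le\delta<\delta_*$ and $0<R_0<R(\delta)$, and set
$$\mu=\Big(1-\frac{2H_\kappa(R_0/2)-\kappa}{13}\Big)^{1/2}<1.$$
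Suppose $\mathcal M$ is a compact set of reach at least $\tau$, $A$ satisfies (1), and $r(x_0)\le R_0\tau$. Then the iterates (2) satisfy
$$\|x_j-x^*\|\le r(x_j)\le\mu^j\,r(x_0).$$

(b) Let $1/3<\delta<1$ and $R_1>R(\delta)$. There are a smooth compact arc $\mathcal M\subset\mathbb R^4$, an operator $A\in\mathbb R^{2\times4}$ satisfying (1), and points $x_0\ne x^*$ of $\mathcal M$ such that $r(x_0)<R_1\operatorname{reach}(\mathcal M)$ and $x_j=x_0$ for all $j$.

*Remark* On a circle of radius $\tau$ with $B=I$, the antipode of $x^*$ is a fixed point with residual $2\tau$ when $\delta>1/3$. At $\delta=1/3$ it is one of the tied projections, so $R(1/3)=2$ is optimal too. The fixed point in (b) is an endpoint of the arc. For closed manifolds and $1/3<\delta<\delta_*$, we know only that the optimal radius lies between $R(\delta)\tau$ and $2\tau$. The threshold $\delta_*$ itself is sharp for closed manifolds, by Theorem 4.

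### B. Noise, Approximate Projections and Moving Signals

Now let $y_j=Ax_j^*+\nu_j$, where $x_j^*\in\mathcal M$, $\|x^*_{j+1}-x^*_j\|\le v$ and $\|\nu_j\|\le\epsilon_N$. Allow each projection to return a point of $\mathcal M$ whose squared distance exceeds the minimum by at most $\epsilon_P$. Put
$$r_j=\|B(x_j-x_j^*)\|,\qquad E=\sqrt\kappa\,v+\frac{2\epsilon_N}{\sqrt{1-\delta}}+\sqrt{\kappa\epsilon_P}.$$

*Theorem 3:* Let $\delta,R_0,\mu,\mathcal M,\tau,A$ be as in Theorem 2(a). If $r_0\le R_0\tau$ and $E\le(1-\mu)R_0\tau$, then TMIP satisfies
$$\|x_j-x_j^*\|\le\mu^jr_0+\frac E{1-\mu}\qquad\text{for all }j.$$
For $\delta<1/3$ the same bound holds with $\mu=\sqrt{\kappa-1}$, with no condition on the reach, on $r_0$ or on $E$.

The tracking constant $1/5$ of [12] thus becomes $1/3$ globally and $\delta_*$ locally.

### C. Failure of Local Recovery

Above $\delta_*$, every closed manifold has arbitrarily small smooth perturbations on which MIP is trapped near a prescribed point.

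*Theorem 4:* Let $\delta_*<\delta<1$. There are constants $\rho\in(0,1/8]$, $\epsilon_0>0$ and $C$, depending only on $\delta$, with the following property. Let $\mathcal N\subset\mathbb R^d$ be a smooth closed manifold, and let $a,a^*\in\mathcal N$ be at distance $\ell>0$. For each $0<\epsilon\le\epsilon_0$ there are a smooth embedding $\iota:\mathcal N\to\mathbb R^{2d+1}$ and an operator $A$ with $d+1$ rows such that:

1. $A$ satisfies (1) on $\mathcal M=\iota(\mathcal N)$, and $\|A\|=\sqrt{1-\delta}/\epsilon$.
2. $\operatorname{reach}(\mathcal M)^{-1}\le2\operatorname{reach}(\mathcal N)^{-1}+C\epsilon/\ell$, and $\iota$ tends to the inclusion in $C^\infty$ as $\epsilon\to0$.
3. With signal $\iota(a^*)$, MIP started in $\{\iota(p):\|p-a\|\le\rho\ell\}$ never leaves this set.

*Remark* Take the unit circle for $\mathcal N$ and let $\ell=\epsilon$. The reach stays above $1/(2+C)$, and MIP fails from distance $O(1/\|A\|)$. So for $\delta>\delta_*$ the radius in [2] has the optimal order.

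### D. Failure of Tracking

Theorem 4 leaves open whether a tracker that begins at the signal can be led into a trap far larger than the signal's steps. It can.

*Theorem 5:* Let $\delta_*<\delta<1$, $v>0$ and $L>0$. There exist a smooth closed surface $\mathcal M\subset\mathbb R^7$ of reach at least $1$, an operator $A\in\mathbb R^{4\times7}$ satisfying (1), and an eventually constant signal $x_j^*\in\mathcal M$ with $\|x_{j+1}^*-x_j^*\|\le v$, for which the following holds. With noiseless measurements, exact projections and $x_0=x_0^*$, TMIP has $\|x_j-x_j^*\|\ge L$ for all large $j$.

### E. Other Step Sizes

*Proposition 1:* Suppose that $\delta\ge\delta_*$ and $0<\eta\le1/(1+\delta)$, or that $\delta\ge0.65$ and $\eta>0$ is arbitrary. For every $R_1>0$ there are a smooth compact arc of reach at least some $\tau>0$, an operator satisfying (1), a signal, and a starting point with $r(x_0)<R_1\tau$, such that MIP with step size $\eta$ does not converge to the signal.

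We do not determine whether longer steps help when $\delta_*\le\delta<0.65$.

## IV. THE EXTREMAL EXAMPLES

Expanding the square in (2) shows that a step from $x$ minimizes, over $p\in\mathcal M$,
$$G(p)=\|p-x\|^2-\frac2\kappa\big\langle B(p-x),B(x^*-x)\big\rangle.\tag{4}$$
The analysis in [12] tests $G$ at $p=x^*$. Positive reach supplies a whole path of test points leading from $x^*$ toward $x$. For $x$ to be a fixed point, the image of this path must turn quickly away from the direction $B(x^*-x)$. The upper bound in (1) limits its speed, and the lower bound keeps it outside a shrinking ball around $Bx$. The extremal way to turn is to spiral along the boundary of that ball.

### A. From Nonlinear Maps to Linear Measurements

Let $\mathcal N\subset\mathbb R^d$ be compact. Let $F:\mathbb R^d\to\mathbb R^m$ be smooth, with
$$\|p-q\|\le\|F(p)-F(q)\|\le\sqrt\kappa\,\|p-q\|\qquad(p,q\in\mathcal N).\tag{5}$$
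For $0<\epsilon<1$, the *lift* of $F$ consists of
$$\iota(p)=\big(\sqrt{1-\epsilon^2}\,p,\ \epsilon F(p)\big),\qquad\mathcal M=\iota(\mathcal N),\qquad B=\begin{pmatrix}0&\epsilon^{-1}I_m\end{pmatrix}.$$
Then $B\iota=F$, and
$$\|p-q\|\le\|\iota(p)-\iota(q)\|\le\|F(p)-F(q)\|\le\sqrt\kappa\,\|p-q\|.\tag{6}$$
Hence $A=\sqrt{1-\delta}\,B$ satisfies (1) on $\mathcal M$. Appending zero coordinates and taking $\epsilon=\sqrt{(1-\delta)m/n}$ gives the standard scaling $\|A\|=\sqrt{n/m}$.

### B. Winding an Arc

Identify $\mathbb R^2$ with $\mathbb C$. Fix $\kappa\ge2$ and $\ell=\sin\phi_1$, where $0<\phi_1<\pi/2$. For $0<\phi\le\phi_1$, put
$$\psi(\phi)=\arccos\frac{\cos\phi}{\sqrt\kappa},\qquad \Theta(\phi)=\int_\phi^{\phi_1}\sqrt{1+\omega^2\csc^2s}\;ds.$$
The function $\psi$ is increasing, with values in $(\pi/4,\pi/2)$, and $-\Theta'=\sqrt\kappa\sin\psi/\sin\phi$. Therefore
$$\frac d{d\phi}\big(\sin\phi\;e^{i\Theta}\big)=\sqrt\kappa\,e^{i(\Theta-\psi)}.\tag{7}$$
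This spiral moves at the largest permitted speed.

Choose a smooth $\theta:[0,\phi_1]\to[0,\pi]$ with $1\le-\theta'\le-\Theta'$, and with $\theta=\Theta$ wherever $\Theta\le\pi/2$. To do so, follow $\Theta$ backward from $\phi_1$ until it reaches $\pi/2$, and then let $-\theta'$ fall quickly to $1$. Since $\phi_1<\pi/2$, the values stay below $\pi$. Define
$$\mathcal N=\{\sin\phi\,e^{i\phi}:0\le\phi\le\phi_1\},\qquad F(\sin\phi\,e^{i\phi})=\sin\phi\,e^{i\theta(\phi)},\tag{8}$$
and extend $F$ smoothly to the plane. The arc $\mathcal N$ is less than half of a circle of radius $1/2$, so its reach is $1/2$.

### C. Winding a Line

Let $\omega_*=\sqrt{\kappa_*-1}$ and $\psi_*=\arctan\omega_*\in(\pi/4,\pi/2)$. For $t>0$, let $\vartheta(t)$ be $\omega_*\log(1/t)$ clipped to the interval $[0,2\psi_*]$. Define
$$\gamma_0(t)=\begin{cases}t\,e^{i\vartheta(t)},&t>0,\\ t\sqrt{\kappa_*}\,e^{i\psi_*},&t\le0.\end{cases}\tag{9}$$
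This curve consists of three straight pieces and one piece of a logarithmic spiral. For $\kappa>\kappa_*$ and $p=(t,z)\in\mathbb R\times\mathbb R^{d-1}$, set
$$F_0(t,z)=\big(\gamma_0(t),\lambda z\big),\qquad\lambda=\sqrt{7\kappa/8}\in(1,\sqrt\kappa).$$
Theorems 4 and 5 use lifts of smoothed, rescaled copies of $F_0$.

## V. PROOFS

### A. Convergence

*Lemma 1:* In the setting of Section IV-B there is a unique $\phi_0\in(0,\phi_1)$ with $\Theta(\phi_0)+\psi(\phi_0)=\pi/2$. On the set $\{\Theta\le\pi/2\}$, the function $Q(\phi)=\ell\cos\Theta(\phi)/\sin\phi$ attains its maximum at $\phi_0$, and $Q(\phi_0)=H_\kappa(\ell)$.

*Proof:* Define $u(\phi)$ by $\sinh u=\omega\cot\phi/\sqrt\kappa$. Then
$$\cosh u=\frac{\sin\psi}{\sin\phi},\qquad u'=-\frac{\omega}{\sqrt\kappa\sin\phi\sin\psi},\qquad\psi'=\frac{\sin\phi}{\sqrt\kappa\sin\psi}.$$
Since $\sin^2\phi+\omega^2=\kappa\sin^2\psi$, the function $\Theta+\psi-\omega u$ is constant. Thus $\Theta+\psi$ decreases strictly from $\infty$ to $\psi(\phi_1)=\pi/2-\chi$. This gives $\phi_0$, and also $u(\phi_0)=u(\phi_1)+\chi/\omega$.

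Next, $Q'=-\ell\sqrt\kappa\cos(\Theta+\psi)/\sin^2\phi$. On the set considered $\Theta+\psi<\pi$, so the maximum is at $\phi_0$. There $\cos\Theta=\sin\psi$, and
$$Q(\phi_0)=\ell\cosh\big(u(\phi_1)+\chi/\omega\big).$$
The addition formula finishes the proof, because $\ell\cosh u(\phi_1)=\cos\chi$ and $\ell\sinh u(\phi_1)=\omega\sin\chi$. ∎

*Lemma 2:* Suppose $\operatorname{reach}(\mathcal M)\ge1/2$ and $x,x^*\in\mathcal M$ satisfy $\|x^*-x\|=\sin\phi_1$. There is a $1$-Lipschitz path $p:[\phi_0,\phi_1]\to\mathcal M$ with $p(\phi_1)=x^*$ and $\|p(\phi)-x\|=\sin\phi$.

*Proof:* Let $f(q)=\arcsin\|q-x\|$, and take $q\in\mathcal M$ with $f(q)=\phi\in(0,\pi/2)$. By Theorem 1, $x-q$ is within $\sin^2\phi$ of $\operatorname{Tan}(\mathcal M,q)$. So some unit tangent vector makes an angle at most $\phi$ with $x-q$. The derivative of $f$ along this vector is at most $-1$.

Fix $0<\phi'<\phi$ and $c>1$. Minimize $f$ over the compact set of $q'\in\mathcal M$ with
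$$\phi'\le f(q')\le\phi,\qquad\|q'-q\|\le c\,(\phi-f(q')).$$
If the minimum exceeded $\phi'$, points of $\mathcal M$ approaching the minimizer along a tangent vector as above would belong to this set and have smaller $f$. So the minimum is $\phi'$. Letting $c\downarrow1$ gives $q'\in\mathcal M$ with $f(q')=\phi'$ and $\|q'-q\|\le\phi-\phi'$.

Apply this along a partition of $[\phi_0,\phi_1]$, starting at $x^*$, and interpolate linearly. As the mesh tends to zero, the Arzelà–Ascoli theorem gives the path. ∎

The next lemma shows that the spiral is extremal.

*Lemma 3:* In the setting of Lemma 2, let $A$ satisfy (1), and let $w$ be the unit vector in the direction of $B(x^*-x)$. Then
$$\big\langle B(p(\phi_0)-x),w\big\rangle\ge\sin\phi_0\cos\Theta(\phi_0).$$

*Proof:* Let $h(\phi)$ be the component of $B(p(\phi)-x)$ along $w$, and let $b(\phi)\ge0$ be the norm of its orthogonal component. Put $h_*=\sin\phi\cos\Theta$ and $b_*=\sin\phi\sin\Theta$. By (1), the planar curve $(h,b)$ is $\sqrt\kappa$-Lipschitz and
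$$h^2+b^2\ge h_*^2+b_*^2.\tag{10}$$

On $[\phi_0,\phi_1]$ we have $0\le\Theta\le\pi/2-\psi<\psi$. Hence $\beta=\psi-\Theta$ is increasing, with values in $(0,\pi/2)$. By (7), $(h_*',b_*')=\sqrt\kappa(\cos\beta,-\sin\beta)$. The Cauchy–Schwarz inequality gives, almost everywhere,
$$h'-b'\tan\beta\le\frac{\sqrt\kappa}{\cos\beta}=h_*'-b_*'\tan\beta.$$
So the Lipschitz function $D=(h-h_*)-(b-b_*)\tan\beta$ satisfies
$$D'\le-(b-b_*)(\tan\beta)',\qquad D(\phi_1)=r(x)-\ell\ge0.\tag{11}$$

Let $[\phi_2,\phi_1]$ be the largest subinterval ending at $\phi_1$ on which $h\ge0$. On this interval, (10) shows that $b<b_*$ implies $h>h_*$, and that $h<h_*$ implies $b>b_*$.

By the first implication, $D<0$ forces $b\ge b_*$. By (11), $D$ is therefore nonincreasing wherever it is negative. A negative value would persist up to $\phi_1$, contradicting (11). Thus $D\ge0$, and the second implication gives $h\ge h_*>0$ on $[\phi_2,\phi_1]$. By continuity and maximality, $\phi_2=\phi_0$. ∎

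*Proof of Theorem 2(a):* The upper bound in (1) gives the descent inequality
$$r(p)^2\le r(x)^2+\kappa G(p)\qquad(p\in\mathcal M).\tag{12}$$
We claim that whenever $r(x)\le R_0\tau$, some $p\in\mathcal M$ satisfies
$$r(x)^2+\kappa G(p)\le\mu^2r(x)^2.\tag{13}$$
Since the next iterate minimizes $G$, the theorem then follows by induction.

Rescale so that $\tau=1/2$, and assume $x\neq x^*$. Put $\ell=\|x-x^*\|\le R_0/2<1$ and $H=H_\kappa(\ell)$, so that $H\ge H_\kappa(R_0/2)>\kappa/2$. Take $p=p(\phi_0)$ and $s=\sin\phi_0$. Lemmas 1 and 3, together with $r(x)\ge\ell$, give
$$\kappa G(p)\le\kappa s^2-2\ell s\cos\Theta(\phi_0)=-(2H-\kappa)s^2.$$
Now $s=\ell\cos\Theta(\phi_0)/H$ and $\Theta(\phi_0)<\pi/4$. Also $\ell^2\ge r(x)^2/\kappa$, and $2H^2\le2H_2(0)^2=e^{\pi/2}$ by (3). Therefore
$$s^2\ge\frac{r(x)^2}{2\kappa H^2}\ge\frac{r(x)^2}{\kappa_*e^{\pi/2}}\ge\frac{r(x)^2}{13},$$
which proves (13). ∎

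*Proof of Theorem 3:* For $\delta<1/3$, inequality (13) holds for every $x$, with $p=x^*$ and $\mu^2=\kappa-1$. We can therefore treat both cases together.

Fix $j$, define $r$ and $G$ using $x=x_j$ and $x^*=x_j^*$, and take $p$ from (13). By (12), $r(p)\le\mu r_j$. Put $\tilde\nu=\nu_j/\sqrt{1-\delta}$ and $r_+=r(x_{j+1})$. The new iterate minimizes $G(\cdot)-\frac2\kappa\langle B(\cdot-x),\tilde\nu\rangle$ to within $\epsilon_P$. So (12) and (13) give
$$r_+^2\le\mu^2r_j^2+2\langle B(x_{j+1}-p),\tilde\nu\rangle+\kappa\epsilon_P\le\mu^2r_j^2+2\|\tilde\nu\|(r_++\mu r_j)+\kappa\epsilon_P.$$
Completing the squares yields $r_+\le\mu r_j+2\|\tilde\nu\|+\sqrt{\kappa\epsilon_P}$. Moving the signal adds at most $\sqrt\kappa\,v$, so $r_{j+1}\le\mu r_j+E$. In the local case this preserves the condition $r_j\le R_0\tau$. Iterating proves the bound. ∎

### B. Optimality of the Radius

*Lemma 4:* The lift of Section IV-A satisfies
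$$\operatorname{reach}(\mathcal M)^{-1}\le(1+\epsilon\|DF\|)\operatorname{reach}(\mathcal N)^{-1}+\epsilon\|D^2F\|,$$
where the norms are suprema over the convex hull of $\mathcal N$.

*Proof:* For $p,q\in\mathcal N$, Theorem 1 gives $T\in\operatorname{Tan}(\mathcal N,p)$ with $\|q-p-T\|\le\|q-p\|^2/(2\operatorname{reach}\mathcal N)$. The vector $D\iota(p)T$ lies in $\operatorname{Tan}(\mathcal M,\iota(p))$. By Taylor's theorem,
$$\|\iota(q)-\iota(p)-D\iota(p)T\|\le\tfrac\epsilon2\|D^2F\|\,\|q-p\|^2+(1+\epsilon\|DF\|)\|q-p-T\|.$$
Now use (6) and the converse direction of Theorem 1. ∎

*Lemma 5:* The map (8) satisfies (5).

*Proof:* Take points $p,q$ with parameters $0<\phi<\phi'$. The case $\phi=0$ follows by continuity. Put $\Delta=\phi'-\phi$ and $\Gamma=\theta(\phi)-\theta(\phi')\in[\Delta,\pi]$. Then $\|p-q\|=\sin\Delta$ and
$$\|F(p)-F(q)\|^2-\|p-q\|^2=2\sin\phi\sin\phi'\,(\cos\Delta-\cos\Gamma)\ge0.\tag{14}$$
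By the Cauchy–Schwarz inequality,
$$\Gamma^2\le\Delta\int_\phi^{\phi'}(1+\omega^2\csc^2s)\,ds=\Delta^2+\frac{\omega^2\Delta\sin\Delta}{\sin\phi\sin\phi'}.$$
Since $(\sin s)/s$ decreases on $(0,\pi]$,
$$\cos\Delta-\cos\Gamma=\int_\Delta^\Gamma\sin s\,ds\le\frac{\sin\Delta}{2\Delta}(\Gamma^2-\Delta^2).$$
So (14) is at most $\omega^2\sin^2\Delta=(\kappa-1)\|p-q\|^2$. ∎

*Proof of Theorem 2(b):* Choose $\ell$ with $R(\delta)<2\ell<\min(2,R_1)$, so that $2H_\kappa(\ell)<\kappa$. Lift the map (8). Let $x_0=0$ and $x^*$ be the endpoints with parameters $0$ and $\phi_1$.

The point of $\mathcal M$ with parameter $\phi>0$ has norm $\sin\phi$. At this point, (4) with $x=x_0$ equals
$$\sin^2\phi\Big(1-\frac2\kappa\cdot\frac{\ell\cos\theta(\phi)}{\sin\phi}\Big)\ge\sin^2\phi\Big(1-\frac2\kappa H_\kappa(\ell)\Big)>0.\tag{15}$$
Here we used Lemma 1 where $\theta\le\pi/2$, and $\cos\theta\le0$ elsewhere. Since $G(x_0)=0$, the point $x_0$ is the unique minimizer of $G$.

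Finally, $r(x_0)=\ell$, while Lemma 4 gives $\operatorname{reach}(\mathcal M)\ge1/2-o(1)$ as $\epsilon\to0$. Any sufficiently small $\epsilon$ will do. ∎

*Proof of Proposition 1:* For a general step size, $2/\kappa$ is replaced by $2\eta(1-\delta)$ in (4) and (15). The preceding example thus works for every $\ell\in(0,1)$ provided
$$2\eta(1-\delta)H_\kappa(0)\le1.$$
This covers the first case.

If $\eta\ge2/(1+\delta)$, take $\mathcal M=[-1,1]$, $\tau=1$, $A=\sqrt{1+\delta}$ and $x^*=0$. Then $|x_{j+1}|\ge|x_j|$, so every nonzero starting point fails.

The two ranges cover all $\eta>0$ once $\kappa\ge4H_\kappa(0)$. At $\delta=0.65$ we have $\kappa>4.7$ and $H_\kappa(0)<1.15$, and $H_\kappa(0)$ decreases in $\kappa$. ∎

### C. Failure on Closed Manifolds

From now on $\kappa>\kappa_*$, and all constants depend only on $\kappa$.

*Lemma 6:* For every $\zeta>0$ there is a smooth $\gamma:\mathbb R\to\mathbb C$ such that:

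1. $|\gamma(t)-\gamma_0(t)|\le\frac\zeta2(1+|t|)$ for all $t$.
2. The moduli of all difference quotients of $\gamma$ lie in a compact subinterval of $(1,\sqrt\kappa)$.
3. The functions $\gamma''(t)$ and $\gamma(t)-t\gamma'(t)$ are bounded.

*Proof:* We first check that the difference quotients of $\gamma_0$ have modulus in $[1,\sqrt{\kappa_*}]$. The upper bound holds because the speed is at most $\sqrt{\kappa_*}$. The lower bound is immediate on $t\le0$, and follows from $|\gamma_0(t)|=t$ on $t\ge0$. For $s<0<t$, the component of $\gamma_0(t)-\gamma_0(s)$ along $e^{i\vartheta(t)}$ is
$$t+|s|\sqrt{\kappa_*}\cos(\vartheta(t)-\psi_*)\ge t+|s|\sqrt{\kappa_*}\cos\psi_*=t+|s|.$$

Convolve $\gamma_0$ with an even, smooth probability density supported in $[-h,h]$. Over an interval of length at least $\sqrt h$, this changes the difference quotient by $O(\sqrt h)$.

Over a shorter interval, the new quotient is an average of $\gamma_0'$ on a slightly larger interval, which contains at most one corner when $h$ is small. Since $\gamma_0'$ is Lipschitz on each piece, the average is within $O(\sqrt h)$ of a convex combination of the two one-sided derivatives at some point. Every such combination is a limit of difference quotients of $\gamma_0$.

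All the new quotients therefore have modulus within $O(\sqrt h)$ of $[1,\sqrt{\kappa_*}]$. Multiplying by $1+h^{1/4}$ and taking $h$ small gives the first two properties. The third holds because $\gamma$ is a constant multiple of $t$ on each of the half-lines $t\ge2$ and $t\le-2$. ∎

*Lemma 7:* There are $\rho\in(0,1/8]$ and $\zeta\in(0,1)$ with the following property. Let $\mathcal N\subset\mathbb R^d$ be compact and contain $0$ and $e_1$. Let $F$ satisfy (5) and $\|F(p)-F_0(p)\|\le\zeta(1+\|p\|)$, and lift it with $\epsilon\le\zeta$. If the signal is $\iota(e_1)$ and $\|p\|\le\rho$, then a step from $\iota(p)$ leads to a point $\iota(p')$ with $\|p'\|<\rho/2$.

*Proof:* Let $g(t)=t^2-\frac2\kappa\operatorname{Re}\gamma_0(t)$. For $t\le0$ we have $g(t)=t^2+2|t|/\kappa$.

For $t>0$ we have $\operatorname{Re}\gamma_0(t)\le\kappa_*t^2/2$. This is clear if $t\ge1$ or $\vartheta(t)\ge\pi/2$. Otherwise $\operatorname{Re}\gamma_0(t)=t^2e^{\vartheta/\omega_*}\cos\vartheta$, and the bound follows from (3) and the definition of $\kappa_*$. Hence $g(t)\ge(1-\kappa_*/\kappa)t^2$. For small $t>0$ we also have $\operatorname{Re}\gamma_0(t)=t\cos2\psi_*$, where $\cos2\psi_*<0$. Together these facts give $c\in(0,1]$ with
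$$g(t)\ge c\,(|t|+t^2)\qquad(t\in\mathbb R).$$

Set $\rho=c/8$, and write $p=(t,z)$ and $p'=(t',z')$. Consider the model objective
$$G_0(p')=\|p'-p\|^2-\tfrac2\kappa\big\langle F_0(p')-F_0(p),F_0(e_1)-F_0(p)\big\rangle.$$
Since $\gamma_0(1)=1$ and $\lambda^2=7\kappa/8$,
$$\begin{aligned}G_0(p')-G_0(0)&=g(t')-2tt'+\tfrac2\kappa\langle\gamma_0(t'),\gamma_0(t)\rangle+\|z'\|^2-\tfrac14\langle z,z'\rangle\\&\ge4\rho\,(|t'|+t'^2)+\|z'\|^2-\tfrac\rho4\|z'\|.\end{aligned}$$

If $\|p'\|\ge\rho/2$, then $\|z'\|\ge\rho/3$ or $|t'|\ge\rho/3$. The last expression is positive in both cases, in the second because its $z'$ part is at least $-\rho^2/64$. It also grows quadratically. So on $\{\|p'\|\ge\rho/2\}$ it is at least $c'(1+\|p'\|^2)$ for some $c'>0$.

Passing from $G_0(p')$ to the true objective $G(\iota(p'))$ changes the difference above by $O((\zeta+\epsilon^2)(1+\|p'\|^2))$. For small $\zeta$, every $p'\in\mathcal N$ with $\|p'\|\ge\rho/2$ is therefore strictly worse than $0$. ∎

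Fix $\rho$ and $\zeta$ from Lemma 7, and then $\gamma$ from Lemma 6. We may apply Lemma 7 after translating $p$, adding a constant to $F$, and dividing both by the same length, because these operations only rescale $G$.

*Proof of Theorem 4:* Choose coordinates with $a=0$ and $a^*=\ell e_1$, and put
$$F(t,z)=\big(\ell\gamma(t/\ell),\lambda z\big).$$
This map satisfies (5) on all of $\mathbb R^d$, with $\|DF\|\le\sqrt\kappa$ and $\|D^2F\|\le C/\ell$. Lift it with $\epsilon\le\epsilon_0=\min(\zeta,\kappa^{-1/2})$.

Statement 1 and the convergence of $\iota$ follow from the construction. The reach bound follows from Lemma 4. Statement 3 follows by induction from Lemma 7, applied with unit of length $\ell$. ∎

*Proof of Theorem 5:* We let the size of the trap grow slowly along a second coordinate. Take $d=3$ and $z=(z_1,z_2)$. For a small constant $\xi\in(0,1]$, set
$$\ell_0=\frac v{\sqrt\kappa},\qquad\ell(s)=\sqrt{\ell_0^2+\xi^2s^2},\qquad F(t,z)=\Big(\ell(z_1)\,\gamma\big(t/\ell(z_1)\big),\ \lambda z\Big).$$
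Let $K=\sup_t|\gamma(t)-t\gamma'(t)|$. The derivative of the first component of $F$ with respect to $z_1$ has modulus at most $K\xi$. Freezing $\ell(z_1)$ at $\ell(s)$ thus changes $F(t,z)$ by at most $K\xi|z_1-s|$.

For small $\xi$ this has two consequences. First, $F$ satisfies (5) on $\mathbb R^3$, because the frozen maps satisfy it with a uniform margin. Second, once $K\xi\le\zeta/2$, the map $F$ meets the closeness hypothesis of Lemma 7 about every center $(0,s,0)$, with unit of length $\ell(s)$.

Put $S=2L/\xi$. Let $\mathcal N\subset\mathbb R^3$ be a smooth closed surface of reach at least $2$ that contains the rectangle $[0,\ell(S)]\times[0,S]\times\{0\}$. A large dilate of any smooth closed surface with a flat patch will serve. Lift $F$ with $\epsilon\le\zeta$ so small that Lemma 4 gives reach at least $1$.

For $j\ge1$, define
$$s_j=\min\big(S,(j-1)\rho\ell_0/2\big),\qquad a_j=(0,s_j,0),\qquad x_j^*=\iota\big(a_j+\ell(s_j)e_1\big),$$
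and let $x_0^*=x_0=\iota(0)$. Each step of the signal has length at most $\ell_0$ in $\mathcal N$, and hence at most $v$ in $\mathcal M$ by (6).

Write $x_j=\iota(p_j)$. We claim that $\|p_j-a_j\|\le\rho\,\ell(s_j)$ for all $j\ge1$. The first residual is zero, so $p_1=0=a_1$. If the claim holds at time $j$, Lemma 7 gives $\|p_{j+1}-a_j\|\le\rho\,\ell(s_j)/2$. Since $\|a_{j+1}-a_j\|\le\rho\ell_0/2$ and $\ell(s_j)$ is nondecreasing, the claim holds at time $j+1$.

For all large $j$ we have $s_j=S$, so the signal is constant and
$$\|x_j-x_j^*\|\ge(1-\rho)\,\ell(S)\ge\tfrac78\,\xi S\ge L.$$
∎
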